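\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{\indent{\sc Theorem}}
\newtheorem{cor}{\indent{\sc Corollary}}
\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{lem}{\indent{\sc Lemma}}
\newtheorem{rmk}{\indent{\sc Remark}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Acceptance-tuned Metropolis samples every log-concave density from a cold start in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest Adaptive MCMC algorithm is a Random Walk Metropolis sampler that enlarges its proposal scale after each acceptance and shrinks it after each rejection. Basak and Biswas studied its diffusion limit for a Normal target, leaving open both other targets and the comparison with a fixed scale. We analyse the algorithm itself, for every log-concave target on $\mR^d$ and every prescribed acceptance rate. A run of $n$ steps with adaptation gain $n^{-1/2}$ returns an $\varepsilon$-accurate sample and an $\varepsilon$-accurately tuned acceptance rate once $n$ exceeds a polynomial in $d$, $1/\varepsilon$, the aspect ratio of the target, and the \emph{logarithms} of the initial scale, the initial density ratio and the initial distance to the boundary. No smoothness, warm start or constraint on the scale is needed. In contrast, from a point near a corner of the cube every fixed scale needs exponentially many steps. The proof rests on an exact balance identity for the joint process of position and scale.
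\end{abstract}

\noindent\textbf{Keywords and phrases}: Adaptive MCMC, cold start, log-concave density, mixing time, Random Walk Metropolis.\\
\textbf{AMS Subject classification: 60J22, 65C05, 65C40, 68W20}

\section{Introduction}

The Random Walk Metropolis sampler proposes a Normal step and accepts it with a probability given by a ratio of target densities. Its speed depends heavily on the scale $\theta$ of the step. Following Roberts, Gelman and Gilks \cite{RGG}, one usually chooses $\theta$ so that a prescribed fraction $p$ of the proposals is accepted. In Adaptive MCMC (AMCMC), which goes back to Haario, Saksman and Tamminen \cite{HST}, such tuning is done during the run. The simplest rule increases $\theta$ a little after an acceptance and decreases it a little after a rejection; compare Atchad\'e and Rosenthal \cite{AR}.

Basak and Biswas derived a diffusion limit for this rule \cite{BB1} and studied it for the standard Normal target \cite{BB2}. Two questions remain at the end of their paper. Does the algorithm work for other targets? Is it faster than the standard sampler (SMCMC), in which $\theta$ is fixed? As they observe, the diffusion is a misleading guide to the second question, because the standard diffusion always speeds up when $\theta$ grows.

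Most of the theory of AMCMC is asymptotic; see Roberts and Rosenthal \cite{RR} and the survey \cite{LaV}. The closest result on unconstrained scale adaptation is due to Vihola \cite{Vih}, who treats the variant driven by acceptance probabilities. He proves a strong law for $p<1/2$, for targets that have either a compact support with smooth boundary or super-exponential tails with regular contours. His hypotheses exclude the cube. Andrieu, Tadi\'c and Vihola \cite{ATV} prove stability from drift conditions. Quantitative results such as \cite{BR,HR} assume drift or contraction conditions holding simultaneously for all the kernels.

For a fixed scale, explicit mixing bounds are known when the acceptance probability is bounded below \cite{ALPW,Pow}. A general log-concave target has no useful bound of this kind. The polynomial estimates for the ball walk \cite{LS,KLS97,LV07} therefore require a suitable step size and a warm start. Lov\'asz and Vempala \cite{LV06} showed that hit-and-run mixes even from near a corner, and Narayanan, Rajaraman and Srivastava \cite{NRS} did the same for coordinate hit-and-run and for multiscale walks. These are reversible chains which probe the local geometry at each step.

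We show that the adaptive sampler also has a polynomial guarantee from a cold start, although it evaluates the density once per step and adapts to a single bit. This answers the first question for all log-concave targets. It answers the second with an exponential separation from every fixed scale. We know of no earlier polynomial bound for this algorithm on this class of targets.

The difficulty is that the scale depends on the path, so the target is not invariant. The chain might keep returning to corners, losing scale each time, until it freezes. Our main tool is the observation that a simple weight on the accepted moves restores invariance \emph{exactly}. The weight matters only where rejections are likely, and a trace inequality shows that the chain is driven out of such places much faster than the weight accumulates.

Section \ref{def} defines the algorithm. Section \ref{main} states and proves the main result, Theorem \ref{thm}. Section \ref{concl} describes what remains open.

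\section{Definitions}\label{def}

Let $\psi=e^{-U}$ be log-concave on $\mR^d$ with $0<\int\psi<\infty$, and let $\pi$ be the probability measure proportional to $\psi$. We take $\psi$ upper semicontinuous and normalise it so that $\min U=0$. Write $U_{\max}=\sup\{U(x):\psi(x)>0\}\in[0,\infty]$. Fix $p\in(0,1)$ and positive \emph{gains} $\gamma_1,\gamma_2,\dots$. The algorithm of \cite{BB1,BB2}, with $\theta$ as the standard deviation, is the following.

\begin{enumerate}
\item Choose $X_0=x_0$ in the interior of the support and $\theta_0>0$. Put $k=1$.
\item Propose $Y_k=X_{k-1}+\theta_{k-1}Z_k$, where $Z_k\sim N(0,I_d)$.
\item With probability $\min\{1,\psi(Y_k)/\psi(X_{k-1})\}$ put $X_k=Y_k$ and $\xi_k=1$. Otherwise put $X_k=X_{k-1}$ and $\xi_k=0$.
\item Put $\theta_k=\theta_{k-1}e^{\gamma_k(\xi_k-p)}$, increase $k$ by one and return to Step 2.
\end{enumerate}

We call $s_k=\log\theta_k$ the \emph{log-scale} and an acceptance a \emph{jump}. The time from one jump to the next is a \emph{holding time}. The history up to time $k$ is $\cF_k$. We assume that, for some $\beta\in(0,1)$,
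\begin{equation}\label{gain}
0\le\gamma_{k+1}^{-1/\beta}-\gamma_k^{-1/\beta}\le1\qquad(k\ge1).
\end{equation}
This covers constant gains and the gains $(k_0+k)^{-\beta}$.

The algorithm commutes with translations and dilations. For the analysis we may therefore choose the origin and the unit of length so that, for some \emph{aspect ratio} $R\ge1$,
\begin{equation}\label{round}
\mB(0,1)\subset\{U\le1\}\subset\mB(0,R),
\end{equation}
where $\mB$ denotes a closed ball. A state $(x,s)$ is \emph{$L$-regular} if $|s|\le L$ and $U\le L$ on $\mB(x,e^{-L})$. Let $H\ge1$ be such that $(x_0,s_0)$ is $H$-regular. Every starting state has a finite $H$. For the uniform law on a convex body, $H$ only has to bound $|\log\theta_0|$ and the logarithm of the inverse distance from $x_0$ to the boundary.

Let $q_s$ be the $N(0,e^{2s}I_d)$ density, and let $P_s$ be the kernel of the SMCMC with log-scale $s$. Put
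\[
J_s(x,y)=q_s(y-x)\min\{\psi(x),\psi(y)\},\qquad m_s(x)=\int J_s(x,y)\,dy=\psi(x)a_s(x).
\]
Then $a_s(x)$ is the acceptance probability at $x$, and $\bar a(s)=\pi(a_s)$ is the mean acceptance rate. The accepted points of the SMCMC form a chain with kernel $S_s(x,dy)=J_s(x,y)\,dy/m_s(x)$, which is reversible for $\nu_s=a_s\pi/\bar a(s)$. It is a Gaussian version of the speedy walk of \cite{KLS97}. We write
\[
D_s(f,g)=\iint J_s(x,y)\,(f(x)-g(y))^2\,dx\,dy,
\]
and we write $\|\cdot\|$ for total variation distance, the supremum over sets.

Convexity and (\ref{round}) give
\begin{gather}
U(e^{-t}x+v)\le e^{-t}U(x)+1-e^{-t}\le U(x)+t\qquad(t\ge0,\ |v|\le1-e^{-t}),\label{cone}\\
|x|\le3R\max\{1,U(x)\},\qquad\int e^{-U/2}\le(CdR)^d.\label{tail}
\end{gather}
For the first bound in (\ref{tail}), contract $x$ towards a minimiser of $U$ by the factor $1/U(x)$. The second follows by integrating over sublevel sets. Throughout, $C$ denotes a constant depending only on $p$ and $\beta$.

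We use three classical facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \cite{Pre}.
\item A log-concave probability measure $\mu$ satisfies $\Var_\mu F\le C\int|z|^2d\mu\int|\nabla F|^2d\mu$ for locally Lipschitz $F$ \cite{KLS95,Bob}.
\item If $V$ is convex, the law with density proportional to $q_s(y-x)e^{-V(y)}$ has covariance at most $e^{2s}I_d$ \cite{BL}.
\end{itemize}
Let $F(x)$ and $\Var_x f$ be the mean and variance of a bounded $f$ under the last law. Since $\nabla F(x)=e^{-2s}\operatorname{Cov}(f(Y),Y)$, we have
\begin{equation}\label{BL}
e^{2s}|\nabla F(x)|^2\le\Var_xf.
\end{equation}

\section{Main result}\label{main}

\begin{thm}\label{thm}
For $p,\beta\in(0,1)$ there is a constant $A$ with the following property. Let $\psi$ be any log-concave target, let the gains satisfy (\ref{gain}), let $0<\varepsilon<1$ and $n\ge2$, and put
\[
\Lambda=\frac{d+R+\min\{H,U_{\max}\}+\log n}{\varepsilon}.
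\]
If $\gamma_1\le\Lambda^{-A}$ and $n\gamma_n\ge\Lambda^AH$, then
\begin{enumerate}
\item[(i)] $\|\mP(X_n\in\cdot)-\pi\|\le\varepsilon$;
\item[(ii)] $\mE|\bar a(s_n)-p|\le\varepsilon$;
\item[(iii)] $\mE\bigl|n^{-1}\sum_{k=1}^nf(X_k)-\pi(f)\bigr|\le\varepsilon$ for every measurable $f:\mR^d\to[0,1]$.
\end{enumerate}
\end{thm}

Two choices of gain need no knowledge of the target. The second is the choice made in \cite{BB2}.

\begin{cor}\label{cor}
There is $A'=A'(p)$ such that (i)--(iii) hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\gamma_k=n^{-1/2}$ for all $k$, and $n\ge((d+R+H)/\varepsilon)^{A'}$.
\item[(b)] $\gamma_k=k^{-1/2}$, $U_{\max}<\infty$, and $n\ge((d+R+H+U_{\max})/\varepsilon)^{A'}$. This includes the uniform law on every convex body.
\end{enumerate}
\end{cor}

\begin{prop}\label{lower}
Let $\pi$ be uniform on $[0,1]^d$ and let $x_0=(e^{-d},\dots,e^{-d})$. Then $\|P_s^n(x_0,\cdot)-\pi\|\to1$ as $d\to\infty$, uniformly in $s\in\mR$ and $n\le e^{d/10}$.
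\end{prop}

\begin{rmk}
In Proposition \ref{lower} we have $R=\sqrt d$, and $H=O(d)$ if $\theta_0=1$. So the AMCMC converges in polynomially many steps, while the best SMCMC needs exponentially many.
\end{rmk}

\begin{rmk}
We make no use of the identification of the invariant law in \cite{BB2}, and we do not claim that a constant gain is exactly unbiased.
\end{rmk}

The proof of Theorem \ref{thm} occupies Sections \ref{fixed}--\ref{law}. Sections \ref{fixed} and \ref{compare} concern a fixed or nearly fixed scale. Section \ref{balance} contains the balance identity. Section \ref{recover} uses it to show that the scale recovers from any collapse. Section \ref{law} shows that a collapse just before time $n$ is unlikely and identifies the law of $X_n$.

\subsection{Estimates at a fixed scale}\label{fixed}

\subsubsection{A trace inequality for rejections}

\begin{lem}\label{deriv}
If $\psi(x)>0$, then $0\le-\partial_s\log a_s(x)\le d\min\{1,3\sqrt{1-a_s(x)}\}$.
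\end{lem}

\pf By log-concavity, $\min\{1,\psi(x+tz)/\psi(x)\}$ is nonincreasing in $t\ge0$. So $a_s$ is nonincreasing in $s$. Since $e^{ds}q_s$ is nondecreasing in $s$, so is $e^{ds}a_s$. This proves the lemma when $a_s(x)\le1/2$. Otherwise use $\partial_sa_s=-\mE[(|Z|^2-d)\one_{\rm reject}]$, which is at most $\sqrt{2d(1-a_s)}$ in absolute value. \epf

For $E\ge1$ and $0<b\le1$ put
\[
w_{s,b}=(1-a_{s+1})\min\{1,b/a_s\}\,\one\{U\le E\}.
\]
When $b$ is the gain, this measures the loss of log-scale to be expected after a jump to a given point.

\begin{lem}\label{trace}
There is a universal $C_0$ such that, if $0<\eta\le1$ and $e^s\le\eta/(8d^{3/2})$, then for all bounded $f,g$,
\[
\int w_{s,b}\,g^2m_s\le C_0\,dR^2E^2\eta^{-2}D_s(f,g)+C_0\,b\eta\int g^2m_s .
\]
Moreover $\pi(1-a_{s+1})\le C_0\eta\,\bar a(s)$.
\end{lem}

\pf Put $\theta=e^s$, $t_1=4\theta\sqrt d$, $t_2=t_1(1+1/\eta)\le1/d$ and $x_t=e^{-t}x$.

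\underline{Step 1:} We show that for $0\le t\le t_2$,
\begin{equation}\label{step1}
\int_{U\le E}(g(x)-g(x_t))^2m_s(x)\,dx\le CdR^2E^2\eta^{-2}D_s(f,g).
\end{equation}
Let $K_l=\{U\le l\}$ and
\[
\alpha_l(x)=\int_{K_l}q_s(y-x)\,dy,\qquad\delta_l(x)=\int_{K_l}q_s(y-x)(f(y)-g(x))^2dy.
\]
Then $m_s(x)=\int_{U(x)}^\infty e^{-l}\alpha_l(x)\,dl$ and $D_s(f,g)=\int_0^\infty e^{-l}\int_{K_l}\delta_l(x)\,dx\,dl$.

Fix $l$, and let $F(z)$ be the mean of $f$ under $q_s(\cdot-z)$ conditioned on $K_{l+1}$. By (\ref{BL}),
\[
\alpha_{l+1}\bigl[(g-F)^2+\theta^2|\nabla F|^2\bigr]\le\delta_{l+1}.
\]
For $u\le t$, (\ref{cone}) gives $e^{-u}K_l\subset K_{l+1}$. Since $q_s$ decreases radially, it follows that $\alpha_{l+1}(x_u)\ge e^{-du}\alpha_l(x)\ge\alpha_l(x)/e$. Pass from $g(x)$ to $F(x)$, then along the segment to $F(x_t)$, and then to $g(x_t)$. This gives
\[
\alpha_l(x)(g(x)-g(x_t))^2\le3e\Bigl(\delta_{l+1}(x)+\delta_{l+1}(x_t)+\frac{t|x|^2}{\theta^2}\int_0^t\delta_{l+1}(x_u)\,du\Bigr).
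\]
Integrate over $x\in K_l\cap K_E$, where $|x|\le3RE$. Each substitution $x\mapsto x_u$ lands in $K_{l+1}$ and costs a factor at most $e$. Integrating against $e^{-l}dl$ and using $t\le8\theta\sqrt d/\eta$ proves (\ref{step1}).

\underline{Step 2:} Let $\chi(x)=\psi(x)(1-a_{s+1}(x))=\mE(\psi(x)-\psi(x+e\theta Z))_+$. We show that
\begin{equation}\label{step2}
\int_{t_1}^{t_2}\chi(e^ty)\,dt\le C\theta\sqrt d\;m_s(y).
\end{equation}
By (\ref{cone}) the function $h(t)=e^{-t}\psi(e^ty)$ is nonincreasing, and $\psi(e^ty+v)\ge e^th(t+2|v|)$ for $|v|\le1/2$. For such $v$,
\[
\int_{t_1}^{t_2}(\psi(e^ty)-\psi(e^ty+v))_+dt\le e\int_{t_1}^{t_2}\bigl(h(t)-h(t+2|v|)\bigr)dt\le2e|v|h(t_1).
\]
The final bound holds trivially for $|v|>1/2$. So the left side of (\ref{step2}) is at most $C\theta\sqrt d\,h(t_1)$. Also $\psi\ge h(t_1)$ on $\mB(y,t_1/2)$, whence $m_s(y)\ge h(t_1)\mP(|Z|\le2\sqrt d)\ge\frac34h(t_1)$. This proves (\ref{step2}).

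\underline{Step 3:} Since $w_{s,b}\le\one\{U\le E\}$ and $w_{s,b}m_s\le b\chi$,
\[
\int w_{s,b}\,g^2m_s\le2\int_{U\le E}(g(x)-g(x_t))^2m_s(x)\,dx+2b\int\chi(x)g(x_t)^2dx.
\]
Average over $t\in[t_1,t_2]$. By the substitution $x=e^ty$ and (\ref{step2}), the average of the last integral is at most $C\eta\int g^2m_s$. Together with (\ref{step1}) this is the first claim. The same estimate with $g=1$ is the second. \epf

\subsubsection{The chain of accepted points}

The next lemma is a weak Poincar\'e inequality in the sense of \cite{RW}. Gaussian smoothing and lifting to the epigraph are used in a related way in \cite{KVZ,KV}.

\begin{lem}\label{poinc}
Let $(X,Y)$ have density proportional to $J_s$, and let $M=\max\{U(X),U(Y)\}$. Then $\mE e^{M/2}\le2\cdot4^d$. For $u\ge1$ and $f,g\in L^4(\nu_s)$,
\[
\Var_{\nu_s}g\le Cd^3R^2(1+e^{-2s})\Bigl[u\,\mE(f(X)-g(Y))^2+2^de^{-u/8}(\|f\|_4^2+\|g\|_4^2)\Bigr].
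\]
\end{lem}

\pf Halving $x$ and $y$ increases $q_s(y-x)$ and replaces $M$ by at most $(M+1)/2$. Hence $\iint q_se^{-M}\ge4^{-d}e^{-1/2}\iint q_se^{-M/2}$, which is the first claim.

For the second we may assume $f,g$ bounded. Consider the measure $\mu$ on triples $(x,l,y)$ with the log-concave density
\[
q_s(y-x)\,e^{-\max\{U(y),l\}}\,\one\{l\ge U(x)\}\Big/\!\int m_s .
\]
Its $(x,y)$-marginal is the law of $(X,Y)$ multiplied by $1+(U(y)-U(x))_+$. This factor lies between $1$ and $1+M$. The normalised $(x,l)$-marginal is log-concave, and by (\ref{tail}) its second moment is at most $CR^2\mE(1+M)^3\le Cd^3R^2$.

Let $F$ and $V$ be the conditional mean and variance of $g(y)$ given $(x,l)$. By (\ref{BL}), $|\nabla_xF|^2\le e^{-2s}V$. Also $\partial_lF=-\operatorname{Cov}(g(y),\one\{U(y)<l\})$ almost everywhere, so $|\partial_lF|^2\le V$. Let $c$ be the $\mu$-average of $g(y)$. The Poincar\'e inequality for the $(x,l)$-marginal gives
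\[
\Var_{\nu_s}g\le\int(g(y)-c)^2d\mu=\int\bigl(V+(F-c)^2\bigr)d\mu\le Cd^3R^2(1+e^{-2s})\int V\,d\mu .
\]
Finally $\int V\,d\mu\le\mE[(1+M)(f(X)-g(Y))^2]$. Split this expectation at $M=u$. On $\{M>u\}$ use the Cauchy--Schwarz inequality and $\mE[(1+M)^2;M>u]\le C4^de^{-u/4}$. \epf

\subsubsection{Points with small acceptance probability}

The chain could in principle see a good acceptance rate while much of $\pi$ lies in a region that it almost never enters. Log-concavity rules this out. Put $\kappa=40/p$ and $u_1=\log(4\kappa)$. Fix an integer $b_0$ such that $u_2:=\log b_0\ge(1+4e\kappa)u_1$, and put $c_0=1/u_2$. Call $s$ \emph{moderate} if
\[
\nu_s(\min\{1/a_s,b_0\})\le\kappa,
\]
and let $s_+$ be the supremum of the moderate $s$. Since $\nu_s(1/a_s)=1/\bar a(s)$, every $s$ with $\bar a(s)\ge1/2$ is moderate.

\begin{lem}\label{small}
We have $s_+\le C\log(2dR)$. For $s\le s_++1/d$ and $v>0$ we have $\pi(a_s\le v)\le Cv^{c_0}$, and hence $\bar a(s)\ge1/C$.
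\end{lem}

\pf Let $s$ be moderate. Take independent $X\sim\pi$, $Z\sim N(0,I_d)$ and standard exponential variables $\mathcal E,\mathcal E'$. Put
\begin{gather*}
\lambda=U(X)+\mathcal E,\qquad Y=X+e^sZ/\sqrt2,\\
G_l(y)=\mP\bigl(U(y+e^sZ/\sqrt2)\le l\bigr),\qquad\Xi=\mathcal E'-\log G_\lambda(Y).
\end{gather*}
The function $G_l(y)$ is log-concave in $(y,l)$. The density of $(Y,\lambda,\Xi)$ is proportional to $e^{-l-t}\one\{t\ge-\log G_l(y)\}$. So $\Xi$ has a log-concave density $h$ on $(0,\infty)$.

Two half-steps make a full step, so $\mE[G_\lambda(Y)\mid X]=a_s(X)$. Writing $\bar a=\bar a(s)$ and using Jensen's inequality, we get
\[
\mE e^{-\Xi}=\bar a/2,\qquad\mE\min\{1,e^{t-\Xi}\}\le\pi(\min\{1,b_0a_s\})\le\kappa\bar a\quad(t\le u_2).
\]
The choice $t=u_1$ gives $\mE[e^{-\Xi};\Xi>u_1]\le\bar a/4$, hence $\mP(\Xi\le u_1)\ge\bar a/4$. The choice $t=u_2$ gives $\mP(\Xi\le u_2)\le\kappa\bar a$. So there are $0\le t'\le u_1\le t''\le u_2$ with $h(t')\ge\bar a/(4u_1)$ and $h(t'')\le\bar a/(4eu_1)$. By log-concavity, $h(t)\le e^{1-t/u_2}$ for $t\ge u_2$. Markov's inequality conditionally on $X$ now yields
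\[
\pi(a_s\le v)\le2\,\mP(G_\lambda(Y)\le2v)\le2\,\mP(\Xi\ge-\log2v)\le Cv^{c_0}.
\]
Lemma \ref{deriv} extends this to all $s\le s_++1/d$. Finally $\bar a(s)\le q_s(0)(\int\sqrt\psi)^2/\int\psi\le e^{-ds}(CdR)^{3d}$, which bounds $s_+$. \epf

\subsection{Comparison with the standard chain}\label{compare}

We now fix the parameters. Put
\[
\ell=\log n,\quad L_1=C_1(d+\ell),\quad L_0=\max\{H,L_1\},\quad E=\max\{1,\min\{U_{\max},C_2dL_0\}\}.
\]
By Lemmas \ref{poinc} and \ref{small} we can choose $C_1$ so that $L_1\ge40\ell$, $L_1\ge s_++1$, and $\nu_s(U>L_1-1)\le n^{-20}$ for all $s$. The constant $C_2\ge1$ is chosen in Lemma \ref{recovery}. In all cases $E\le C\Lambda^2$.

Let $Q=\lceil\Lambda^{A_0}\rceil$, with $A_0$ so large that $C\Lambda^{10}\le Q$ for each of the finitely many constants $C$ below. This is possible because $\Lambda\ge2$. Define
\begin{gather*}
s_-=-12\log Q,\qquad N=Q^{27},\qquad B=\lceil8NQ/p\rceil,\\
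t_0=\lceil Q^{28/c_0}\rceil,\qquad T=\lceil(Q^{14}Nt_0)^{4/c_0}\rceil .
\end{gather*}
Finally, choose $A$ so large that $1/\gamma_1$, $n$ and $n\gamma_n/H$ exceed each of the finitely many fixed powers of $Q$ that we need. In particular $\log Q\le\ell$. The constants $C$ depend on neither $A_0$ nor $A$.

For $s\le s_-$, Lemma \ref{trace} applies with any $\eta\in[Q^{-11},1]$. In particular $s_-\le s_+$.

A \emph{block} is a run of $B$ consecutive steps. It is \emph{fast} if it contains at least $pB/4$ jumps, and \emph{slow} otherwise. By (\ref{gain}) the gains in a block differ by a factor at most two. Hence
\begin{equation}\label{slow}
\text{a slow block lowers the log-scale by at least $p/2$ times the sum of its gains.}
\end{equation}

\begin{lem}\label{frozen}
Consider the SMCMC with log-scale $s\ge s_--3$, started at a point $x$ with $U(x)\le E$.
\begin{enumerate}
\item[(a)] $\|S_s^j(x,\cdot)-\nu_s\|\le n^{-20}$ for $j\ge N$.
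\item[(b)] If $s>s_+$, the first block is fast with probability at most $n^{-15}$.
\item[(c)] If $s\le s_++1/d$, then $\|P_s^T(x,\cdot)-\pi\|\le C/Q+\mP(\text{fewer than $N$ jumps in $Nt_0$ steps})$.
\end{enumerate}
\end{lem}

\pf (a) Put $t(y)=\min\{1,e^s\}/(4R\max\{1,U(y)\})$. By (\ref{cone}) and (\ref{tail}), the ball of radius $t(y)$ around $(1-t(y))y$ lies within distance $e^s$ of $y$, and $U\le U(y)+1$ on it. Thus
\[
m_s(y)\ge e^{-3/2}q_s(0)\psi(y)\operatorname{vol}\mB(0,t(y)).
\]
Also $J_s(x,y)\le q_s(0)\psi(y)$ and $\int m_s\le q_s(0)(\int\sqrt\psi)^2$. So the density of $S_s(x,\cdot)$ with respect to $\nu_s$ satisfies
\[
h(y)=\frac{J_s(x,y)\int m_s}{m_s(x)m_s(y)}\le e^{C\Lambda^2}\max\{1,U(y)\}^d .
\]
The exponential moment in Lemma \ref{poinc} gives $\|h\|_4\le e^{C\Lambda^2}$. For $f,g$ with $L^4$ norms at most this large, that lemma with $u=Q$ reads
\begin{equation}\label{wp}
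\Var_{\nu_s}g\le Q^{26}\,\mE(f(X)-g(Y))^2+e^{-Q/9}.
\end{equation}
Take $g=S_s^jh$ and $f=S_sg$. The expectation then equals $\Var_{\nu_s}g-\Var_{\nu_s}S_sg$. Iterating,
\[
\Var_{\nu_s}S_s^{N-1}h\le(1-Q^{-26})^{N-1}\|h\|_4^2+e^{-Q/9}\le n^{-40}.
\]

(b) Let $W_j$ be the holding time at the $j$th accepted point. Given the accepted points, the $W_j$ are independent and geometric. A geometric variable $W$ with mean $1/a$ has $\mE\min\{W,b_0\}\ge\frac12\min\{1/a,b_0\}$.

A fast block has at least $N(Q+1)$ jumps. So for some $0\le i<N$ we have $\sum_{j=1}^QW_{i+jN}\le B/N\le9Q/p$. By (a) and the bound $\nu_s(U>E)\le n^{-20}$, the corresponding $Q$ points are within $2Qn^{-20}$ in total variation of an independent sample from $\nu_s$. For such a sample, $\min\{W,b_0\}$ has mean at least $20/p$, since $s$ is not moderate. Hoeffding's inequality bounds the probability in (b) by $N(2Qn^{-20}+e^{-Q/C})$.

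(c) The operator $P_s$ is positive semidefinite on $L^2(\pi)$, because $J_s$ is a mixture of restrictions of a Gaussian kernel (compare \cite{Bax}). Let $0\le g\le1$, $T/2\le t\le T$ and $g_t=P_s^tg$. The spectral theorem gives $\langle g_t,(I-P_s)g_t\rangle_\pi\le1/(2t)$. By Lemma \ref{small} and (\ref{wp}) with both functions equal to $g_t$,
\[
\Var_\pi g_t\le\pi(a_s\le v)+\frac{\bar a(s)}v\Var_{\nu_s}g_t\le Cv^{c_0}+\frac{2Q^{26}}{vt}.
\]
Taking $v=t^{-1/2}$ gives $\pi|g_t-\pi(g)|\le CQ^{13}T^{-c_0/4}\le C/(QNt_0)$. Apply the strong Markov property at the $N$th jump, and use (a) and $\nu_s\le C\pi$. The event that this jump occurs by time $Nt_0$ contributes to $|P_s^Tg(x)-\pi(g)|$ at most
\[
n^{-20}+\nu_s\Bigl(\max_{1\le i\le Nt_0}|g_{T-i}-\pi(g)|\Bigr)\le C/Q.
\]
This proves (c). \epf

\begin{lem}\label{comp}
Condition on $\cF_k$, and let $\mP'$ be the law of the SMCMC with log-scale $s_k$ started at $X_k$.
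\begin{enumerate}
\item[(a)] Every event $\cA$ concerning the next $T$ values of $(X,\xi)$ has probability at most $(1+1/Q)\mP'(\cA)+n^{-20}$.
\item[(b)] Let $t\le n$ satisfy $t\gamma_{k+1}\le1/(4QN)$. The probability that the $N$th jump after time $k$ occurs by time $k+t$ and lands in a set $\cA$ is at most $e\,S_{s_k}^N(X_k,\cA)+n^{-20}$.
\end{enumerate}
\end{lem}

\pf Outside an event of probability $n^{-20}$, the next $n$ variables $Z_i$ satisfy $|Z_i|^2\le Q$. If $|s-s'|\le1/2$ and $|v|^2\le Qe^{2s'}$, then $q_{s'}(v)\le e^{3Q|s-s'|}q_s(v)$. So the likelihood ratio of the next $T$ proposals and decisions is at most $e^{3Q\gamma_1T^2}\le1+1/Q$. This proves (a).

For (b), condition on the past up to one jump and on the time of the next jump. The log-scale $s'$ used for that next jump is then known, and the new point has law $S_{s'}$. Up to time $k+t$ we have $|s'-s_k|\le1/(4QN)$. By the bound on $q_{s'}$ and Lemma \ref{deriv}, $S_{s'}\le e^{1/N}S_{s_k}$ on the relevant displacements. Apply this $N$ times. \epf

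\subsection{An exact balance identity}\label{balance}

In the diffusion of \cite{BB2}, $1/\theta$ solves a linear equation without noise, so the flow of the scale has an explicit Jacobian. The following identity plays the same role for the algorithm.

Consider one step with gain $\gamma$. Give each rejection the weight one. Give a jump to $y$, proposed at log-scale $s$, the weight
\[
\omega(y,s)=a_{s+\gamma}(y)/a_s(y).
\]
Start from the measure $\psi(x)\,dx\,ds$. A jump arrives at $(y,s')$ from log-scale $s'+\gamma p-\gamma$, and a rejection arrives from log-scale $s'+\gamma p$. By the symmetry of $J_s$, the total weighted density arriving at $(y,s')$ is
\begin{equation}\label{identity}
\psi(y)\,a_{s'+\gamma p}(y)+\psi(y)\bigl(1-a_{s'+\gamma p}(y)\bigr)=\psi(y).
\end{equation}
Thus the weighted step preserves $\psi(x)\,dx\,ds$. This holds for every density and every gain.

The identity makes available the method of bounding tilted kernels in $L^2$, which is familiar for reversible chains (see for example \cite{Lez}). In our setting $1/2\le e^{-d\gamma}\le\omega\le1$, by Lemma \ref{deriv}.

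\begin{lem}\label{FK}
Let $v_1(y,s),v_2(y,s)\in[0,1/4]$ satisfy
\begin{equation}\label{form}
\int(2v_1-v_2/4)\,g^2m_s\le D_s(f,g)/8
\end{equation}
for all $s$ and all bounded $f,g$. Put $v=v_1-v_2$. Let $\mathcal T$ be the one-step operator of $(X_k,s_k)$ in which jumps have weight $\omega(1+v)$. Then $\mathcal T$ is a contraction of $L^2(\psi\,dx\,ds)$.
\end{lem}

\pf Let $f,g\ge0$ be bounded, with bounded support in $s$. In integrals against $J_s$, abbreviate $f=f(x,s)$ and $g=g(y,s+\gamma-\gamma p)$. Use $2fg=f^2+g^2-(f-g)^2$ for jumps and $2fg\le f^2+g^2$ for rejections. The terms in $f^2$ add up to at most $\|f\|_2^2$, because $\omega\le1$. The terms in $g^2$ add up to $\|g\|_2^2$, by (\ref{identity}). Hence
\[
\langle f,\mathcal Tg\rangle\le\tfrac12\|f\|_2^2+\tfrac12\|g\|_2^2+\iiint J_s\,\omega\,\bigl[vfg-\tfrac12(f-g)^2\bigr]dx\,dy\,ds .
\]
Now $vfg\le(v+v^2)g^2+\frac14(f-g)^2$, and $\omega(v+v^2)\le2v_1-v_2/4$, and $\omega\ge1/2$. By (\ref{form}) the last integral is nonpositive. \epf

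\subsection{Recovery from a cold start}\label{recover}

We first note that proposals avoid boundaries. Let $K$ be convex and $Y\sim N(x,\theta^2I_d)$. If $Y\in K$ but $\mB(Y,\delta\theta)\not\subset K$, then $K$ misses one of the $2d$ points at distance $\delta\theta\sqrt d$ from $Y$ along the coordinate axes. Integrating along lines shows that this has probability at most $2d^{3/2}\delta$. Apply this to the sets $\{U\le l\}$, $l=1,\dots,n$. Outside an event of probability $n^{-15}$,
\begin{equation}\label{ball}
U\le U(Y_i)+1\text{ on }\mB(Y_i,\theta_{i-1}n^{-20})\quad\text{for all $i\le2n$ with $U(Y_i)\le n$.}
\end{equation}
The same bound holds conditionally on $\cF_k$ for the proposals after time $k$.

Given $k$, divide the later times into consecutive blocks. Let $\rho(k)$ be the end of the first of these blocks that is fast and starts at a log-scale at least $s_--1$.

\begin{lem}\label{recovery}
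Let $L_1\le L\le L_0$, and suppose that $(X_k,s_k)$ is $L$-regular. With conditional probability at least $1-n^{-10}$, for all $k\le t\le\min\{\rho(k),2n\}$,
\[
U(X_t)\le E\qquad\text{and}\qquad\sum_{k<i\le t}\gamma_i\le Q^5L .
\]
\end{lem}

\pf Add to $s_k$ an independent uniform variable on $[0,n^{-20}]$. The laws $q_s$ and $q_{s+\delta}$ are within $\delta\sqrt d$ in total variation, so the law of $(X_t,\xi_t)_{k<t\le2n}$ changes by at most $n^{-15}$. We continue to compute $\rho(k)$ from the $\xi_t$ and the original $s_k$. The conclusion then concerns only $(X,\xi)$, and it suffices to prove it for the perturbed process.

Let the jumps after time $k$ occur at times $\tau_j$, to points $\zeta_j$, from log-scales $\sigma_j=s_{\tau_j-1}$. Call jump $j$ \emph{low} if $\sigma_j\le s_-$. For a low jump put $w_j=w_{\sigma_j,\gamma_{\tau_j}}(\zeta_j)$. Let $\Delta_j$ be the fall of the log-scale caused by the rejections between jumps $j$ and $j+1$, up to time $2n$. Put
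\[
G_t=\sum_{j\text{ low},\ \tau_j\le t}\gamma_{\tau_j},\qquad\Sigma_t=\sum_{j\text{ low},\ \tau_j\le t}w_j .
\]
The estimates in Steps 1 and 2 hold for all $t\le2n$ outside an event of probability $Cn^{-15}$.

\underline{Step 1: The loss of scale is controlled by $\Sigma_t$.} If $U\le U(y)+1$ on $\mB(y,\delta)$, then $a_s(y)\ge1/4$ whenever $2e^s\sqrt d\le\delta$. Once this holds, a further fall by one unit needs at least $Q$ rejections in a row, which has probability at most $(3/4)^Q$. By (\ref{ball}) we may therefore assume that $\Delta_j\le25\ell$ whenever $U(\zeta_j)\le E$. By convexity, $U\le U(X_k)+1$ on $\mB(X_k,e^{-L}/L)$. So we may also assume that the log-scale stays above $-4L$ until the first jump.

Let $j$ be low with $U(\zeta_j)\le E$, and write $\gamma=\gamma_{\tau_j}$. Until the next jump, each proposal is accepted with probability at least $a'=a_{\sigma_j+\gamma}(\zeta_j)\ge a_{\sigma_j}(\zeta_j)/2$. Hence $\Delta_j'=\min\{1,\Delta_j/(25\ell)\}$ satisfies
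\[
\mE[\Delta'_j\mid\cF_{\tau_j}]\le(1-a')\min\{1,\gamma/a'\}\le2w_j .
\]
Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\sum(\Delta_j'-4w_j)$, summed over such $j$, is a supermartingale. The maximal inequality gives
\begin{equation}\label{loss}
\sum_{j\text{ low},\ \tau_j\le t,\ U(\zeta_j)\le E}\Delta_j\le C\ell(\Sigma_t+\ell).
\end{equation}

\underline{Step 2: The weighted process.} At a step with gain $\gamma$, put $v_1=v_2=0$ for $s>s_-$, and
\[
v_1=Q^{-4}w_{s,\gamma}+Q^6\gamma\,w_{s,1},\qquad v_2=16C_0Q^{-5}\gamma\qquad(s\le s_-).
\]
Apply Lemma \ref{trace} with $(b,\eta)=(\gamma,Q^{-1})$ and with $(b,\eta)=(1,Q^{-11})$. Since $C_0dR^2E^2\le Q$, for $s\le s_-$ we get
\[
2\int v_1g^2m_s\le2(Q^{-1}+Q^{29}\gamma)D_s(f,g)+4C_0Q^{-5}\gamma\int g^2m_s .
\]
So (\ref{form}) holds. Let $\Pi_t$ be the product of the weights $\omega(1+v)$ over the jumps in $(k,t]$.

Consider the event that the first jump occurs at a given time $i$, from a log-scale above $-4L$. On this event the state at time $i$ has a subprobability density with respect to $\psi\,dx\,ds$, bounded by $n^{20}e^{4dL}/\psi(X_k)\le e^{CdL}$. The first weight is at most $2$. Apply Lemma \ref{FK} to the later steps, with the terminal function $e^{U/4}\one\{|s|\le L+2n+1\}$. By (\ref{tail}) this function has $L^2$ norm at most $e^{CdL}$. So the expectation of $\Pi_te^{U(X_t)/4}$ on the event is at most $e^{CdL}$. Markov's inequality and a union bound over $i$ and $t$ give
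\begin{equation}\label{weight}
U(X_t)/4+\log\Pi_t\le CdL .
\end{equation}
Before the first jump this is trivial.

For a low jump with $U(\zeta_j)\le E$, Lemma \ref{deriv} gives
\[
-\log\omega\le3d\gamma\sqrt{w_{s,1}}\le Q^{-5}\gamma+\tfrac12Q^6\gamma\,w_{s,1}.
\]
Also $\log(1+v)\ge v_1/2-2v_2$. Such a jump therefore contributes at least $\frac12Q^{-4}w_j-CQ^{-5}\gamma$ to $\log\Pi_t$. A jump that is not low contributes at least $-d\gamma$. Every jump contributes at least $-1$.

\underline{Step 3: Combining the estimates.} We argue by induction on $t$. We have $U(X_k)\le E$. Let $k<t\le\min\{\rho(k),2n\}$, and suppose that $U(X_i)\le E$ for $k\le i<t$.

Let $t'$ be the first block boundary at which the unperturbed log-scale is below $s_--1$. Put $t'=t$ if there is none before $t$. All blocks before $t'$, except possibly the last, are slow. By (\ref{slow}), $\sum_{k<i\le t'}\gamma_i\le CL$.

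Suppose $t'<t$. Before the block ending at $\rho(k)$, every block that starts at or above $s_--1$ lowers the log-scale. So on $[t',t]$ the log-scale is at most $s_--1+2B\gamma_1+n^{-20}\le s_-$, and all jumps in $(t',t]$ are low. The holding time in progress at $t'$ causes a fall of at most $CL$. By (\ref{loss}), the total fall caused by rejections in $(t',t]$ is at most $C\ell(L+\Sigma_t)$. The total rise is at least $(1-p)(G_t-CL)$, and the net rise is at most $CL$. Therefore
\[
G_t\le C\ell(L+\Sigma_t),\qquad\sum_{k<i\le t}\gamma_i\le C\ell(L+\Sigma_t).
\]
These bounds also hold if $t'=t$. Substituting the contributions from Step 2 in (\ref{weight}), we obtain
\[
\tfrac14U(X_t)+\tfrac12Q^{-4}\Sigma_t\le CdL+C\ell Q^{-5}(L+\Sigma_t).
\]
The last term in $\Sigma_t$ is absorbed on the left. So $U(X_t)\le CdL$ and $\Sigma_t\le CdLQ^4$. This constant $C$ does not depend on $C_2$, and we take it as $C_2$. Since also $U(X_t)\le U_{\max}$, we get $U(X_t)\le E$. The sum of the gains is at most $C\ell dLQ^4\le Q^5L$. \epf

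Define the \emph{recovery times} by $\rho_0=0$ and $\rho_{i+1}=\rho(\rho_i)$.

\begin{lem}\label{global}
With probability at least $1-n^{-5}$, the following hold up to time $2n$.
\begin{enumerate}
\item[(a)] $U(X_t)\le E$ for all $t$.
\item[(b)] Every block, at any position, that starts at a log-scale above $s_+$ is slow.
\item[(c)] The gains sum to at most $Q^5L_0$ before $\rho_1$, and to at most $Q^6$ between any later recovery time and the next.
\end{enumerate}
\end{lem}

\pf Consider any $k\le2n$ with $U(X_k)\le E$ and $s_k\ge s_--1$. A fast block contains more than $N$ jumps. By Lemmas \ref{frozen}(a,b) and \ref{comp}(a), outside an event of probability $Cn^{-15}$, the block starting at $k$ can be fast only if $s_k\le s_+$ and $U(X_{k+B})\le L_1-1$. In that case (\ref{ball}) shows that $(X_{k+B},s_{k+B})$ is $L_1$-regular.

Discard these exceptional events for all $k$. Discard also those of Lemma \ref{recovery}, with $L=L_0$ for $k=0$ and $L=L_1$ for $k\ge1$. By induction every $\rho_i\le2n$ with $i\ge1$ is $L_1$-regular, and the three claims follow. \epf

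\subsection{Identifying the law at time $n$}\label{law}

\begin{lem}\label{final}
For every integer $n'\in[n/Q,n]$,
\[
\mP(|s_{n'}|>C\ell)\le C/Q,\qquad\mE\bigl\|\mP(X_{n'}\in\cdot\mid\cF_{n'-T})-\pi\bigr\|\le C/Q .
\]
\end{lem}

\pf Put $\gamma=\gamma_{n'}$, $k=n'-T$ and
\[
n_1=\lceil Q^7/\gamma\rceil,\quad n_2=\lfloor1/(8QN\gamma)\rfloor,\quad n_3=\lfloor n_2/N\rfloor,\quad I=[n'-3n_1,n'+n_1].
\]
By the choice of $A$ and because $\beta<1$, we have $6n_1\le\min\{n',\gamma^{-1/\beta}\}$. So by (\ref{gain}) the gains on $I$ lie in $[\gamma/2,2\gamma]$.

\underline{Step 1: Holding times after $N$ quick jumps.} Call $i\in I$ \emph{admissible} if $U(X_i)\le E$ and $s_--3\le s_i\le s_++1/d$. If $i$ is admissible and the $N$th jump after $i$ occurs by time $i+n_2$, let $V_i$ be the holding time that follows this jump. Otherwise put $V_i=0$.

Write $s=s_i$. During the holding time $V_i$, each proposal is accepted with probability at least $a_{s+1/d}\ge a_s/e$. By Lemmas \ref{comp}(b), \ref{frozen}(a) and \ref{small}, for integers $1\le t\le n$,
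\[
\mP(V_i>t\mid\cF_i)\le C\pi(a_se^{-ta_s/e})+Cn^{-20}\le Ct^{-1-c_0}.
\]
If $s\le s_-$, the last claim of Lemma \ref{trace} gives in the same way
\[
\mE[(\min\{V_i,n\}-1)_+\mid\cF_i]\le C\nu_s\bigl((1-a_{s+1})/a_s\bigr)+Cn^{-19}\le CQ^{-11}.
\]
Consider the following three events.
\begin{enumerate}
\item[(E1)] $V_i\le n_3$ for all $i\in I$.
\item[(E2)] $\sum_{i\in I,\ s_i\le s_-}(\min\{V_i,n\}-1)_+\le1/(4\gamma)$.
\item[(E3)] For each $t=2^jt_0\le n_3$ with $j\ge0$, we have $V_i\le t$ whenever $|i-k|\le8Nt$.
\end{enumerate}
They fail with probabilities at most $Cn_1n_3^{-1-c_0}\le Q^C\gamma^{c_0}$, $Cn_1\gamma Q^{-11}$ and $CNt_0^{-c_0}$ respectively. Each of these is at most $C/Q$. In Steps 2 and 3 we assume (E1)--(E3) and the event of Lemma \ref{global}.

\underline{Step 2: No collapse near time $n'$.} By Lemma \ref{global}(c) and the lower bound on $n\gamma_n/H$, we have $\rho_1\le n'/2$. Hence some recovery time lies in $(n'-2n_1,n'-n_1]$. The fast block that ends there starts at a log-scale in $[s_--1,s_+]$. From then on, (\ref{slow}) and Lemma \ref{global}(b) keep the log-scale below $s_++2B\gamma_1\le s_++1/d$.

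Number the jump times $\tau_0<\tau_1<\cdots$, starting with the first jump in that block. Put $W_j=\tau_{j+1}-\tau_j$. We claim that, whenever $\tau_j\le n'+n_1$, we have $W_j\le n_3$ and the log-scale stays at least $s_--3$ on $[\tau_j,\tau_{j+1}]$.

For $j<N$ this interval lies inside the block, where the log-scale exceeds $s_--2$. Let $j\ge N$ and assume the claim for smaller indices. Then $\tau_{j-N}$ is admissible and
\begin{equation}\label{WV}
W_j=V_{\tau_{j-N}},
\end{equation}
which is at most $n_3$ by (E1). Suppose that the log-scale falls below $s_--3$ during this holding time. Then more than $1/(4\gamma)$ rejections have been made since $\tau_N$ at log-scales below $s_--2$. By (\ref{WV}) each belongs to some $V_i$, and $s_i\le s_--2+2\gamma(n_2+n_3)\le s_-$. This contradicts (E2) and proves the claim. In particular $k$ is admissible and $|s_{n'}|\le C\ell$.

\underline{Step 3: Short holding times near time $k$.} For $t=2^jt_0$ we show that every interval $[\tau_i,\tau_{i+1}]$ meeting $[k-4Nt,k+4Nt]$ has length at most $t$. For the first such $t\ge n_3$ this follows from Step 2.

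Assume it for $2t$, and let $[\tau_i,\tau_{i+1}]$ meet $[k-4Nt,k+4Nt]$. Working backwards, this interval and its $N$ predecessors all have length at most $2t$. Hence $|\tau_{i-N}-k|\le8Nt$. By (\ref{WV}) and (E3), $W_i\le t$. Downward induction reaches $t=t_0$, so at least $N$ jumps occur in $(k,k+Nt_0]$.

\underline{Step 4:} Given $\cF_k$, Lemma \ref{comp}(a) puts the next $T$ steps within $2/Q$ in total variation of the SMCMC. If $k$ is admissible, Lemma \ref{frozen}(c) therefore gives
\[
\|\mP(X_{n'}\in\cdot\mid\cF_k)-\pi\|\le C/Q+\mP(\text{fewer than $N$ jumps in }(k,k+Nt_0]\mid\cF_k).
\]
Take expectations and use Steps 1--3. \epf

\noindent\textbf{Proof of Theorem \ref{thm}:} Part (i) is immediate from Lemma \ref{final}.

For (iii), let $\tilde f=f-\pi(f)$. The lemma gives $|\mE\tilde f(X_i)\tilde f(X_k)|\le C/Q$ whenever $n/Q\le k\le n$ and $i\le k-T$. So the mean square error of the average is at most $C/Q+CT/n\le\varepsilon^2$.

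For (ii), put $n_4=\lceil\sqrt Q/\gamma_n\rceil$ and
\[
\delta=\max_{n-n_4\le t\le n}\Bigl|\sum_{n-n_4\le k<t}\gamma_{k+1}\bigl(\xi_{k+1}-\bar a(s_k)\bigr)\Bigr| .
\]
By Lemma \ref{deriv}, $a_s$ and $\bar a$ are nonincreasing and $d$-Lipschitz in $s$. So Lemma \ref{final} gives
\[
\mE\bigl|\mE[\xi_{k+1}\mid\cF_{k-T}]-\bar a(s_k)\bigr|\le C/Q+2d\gamma_1T\le C/Q .
\]
The differences $\xi_{k+1}-\mE[\xi_{k+1}\mid\cF_{k-T}]$ split into $T+1$ martingale difference sequences. Doob's inequality yields $\mE\delta\le C/\sqrt Q+CT\gamma_n\sqrt{n_4}\le C/\sqrt Q$. Hence, with probability at least $1-\varepsilon/2$, we have $\delta\le\varepsilon/(20d)$ and $|s_n-s_{n-n_4}|\le C\ell$.

On this event suppose that $\bar a(s_n)>p+\varepsilon/2$. If $\bar a(s_k)>p+\varepsilon/4$ throughout $[n-n_4,n]$, then the log-scale rises by at least $\varepsilon\sqrt Q/4-\delta>C\ell$, which is impossible. So there is a last $k$ in this interval with $\bar a(s_k)\le p+\varepsilon/4$. Then $s_n\ge s_k-\gamma_1-2\delta\ge s_k-\varepsilon/(4d)$. This gives $\bar a(s_n)\le p+\varepsilon/2$, a contradiction. The case $\bar a(s_n)<p-\varepsilon/2$ is symmetric, and (ii) follows. \epf

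\subsection{Adaptive and Standard MCMC}

\noindent\textbf{Proof of Corollary \ref{cor}:} Take $\beta=1/2$. In case (a), both hypotheses of Theorem \ref{thm} follow from $\sqrt n\ge\Lambda^AH$, which holds when $A'$ is large.

In case (b), put $\Lambda'=2(d+R+U_{\max}+\log n)/\varepsilon$ and $k_0=\lceil\Lambda'^{2A}\rceil$. During the first $k_0$ steps the log-scale moves by at most $k_0$. The estimate (\ref{ball}) holds for any gains. It shows that, outside an event of probability $n^{-15}$, the state at time $k_0$ is $H'$-regular with $H'=H+U_{\max}+k_0+20\log n$. For large $A'$ we have $(n-k_0)n^{-1/2}\ge\Lambda'^AH'$ and $k_0/n\le\varepsilon/4$. Apply Theorem \ref{thm} with accuracy $\varepsilon/2$ to the remaining $n-k_0$ steps. \epf

\noindent\textbf{Proof of Proposition \ref{lower}:} If $e^s\ge e^{-d}$, a proposal from $x_0$ is accepted with probability at most $\Phi(1)^d\le e^{-d/6}$, where $\Phi$ is the standard Normal distribution function. The chain is then still at $x_0$ with probability at least $1-ne^{-d/6}$. If $e^s<e^{-d}$, the first coordinate of $X_n$ is nonnegative and has mean at most $(n+1)e^{-d}$. In both cases the distance to $\pi$ tends to one uniformly. \epf

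\section{Conclusion}\label{concl}

Tuning the scale by acceptances and rejections turns Random Walk Metropolis into a polynomial time sampler for all log-concave targets from a cold start. No fixed scale has this property. The result holds for every $p\in(0,1)$, and it shows that the stationary acceptance rate at the learned scale is close to $p$. This supports the suggestion in \cite{BB2} that a long adaptive run be used to select the scale.

The result has three limitations. The exponent $A$ is large and depends on $p$, so the bound does not compete with those for samplers designed for convex bodies. When $U_{\max}=\infty$ we need the gains to be small from the first step, as they are for $n^{-1/2}$ or for $(k_0+k)^{-1/2}$ with $k_0$ polynomially large. The unshifted sequence $k^{-1/2}$ is not covered in that case. Finally, the identity (\ref{identity}) uses the indicators $\xi_k$, and we have not treated the variant driven by acceptance probabilities.

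\end{document}
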